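# The Exact Threshold for Selecting Components and Factors in High-Dimensional Mixtures of Factor Analyzers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering with mixtures of factor analyzers requires a choice of the number of components, the number of factors and the loading structure. We determine when this choice can be made from $n$ observations in dimension $p\gg n$, if the components share an unknown diagonal noise covariance. For almost every configuration with at least two components, there is a single explicit threshold. Below it, no procedure can reliably tell the data from pure noise. Above it, one criterion selects the entire model consistently, including clusters and factors that lie arbitrarily far below the spectral detection limit. For every configuration, we also characterize the models that can be rejected at an exponentially small level. A polynomial-time version of the criterion works above the spectral limit for the largest eigenvalue alone. Finally, we show that under isotropic noise every criterion that charges for the number of parameters replaces clusters by factors, at any fixed multiple of the threshold.

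## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^p$ be a sample from a mixture of factor analyzers, with likelihood
$$
\mathcal L=\prod_{i=1}^n\sum_{g=1}^G\pi_g\,\varphi(x_i\mid\mu_g,\Lambda_g\Lambda_g'+\Psi).\tag{1}
$$
Here $\varphi$ is the Gaussian density, each $\Lambda_g$ is $p\times q$, and $\Psi$ is diagonal. Taking the loadings common or free, and $\Psi$ isotropic or not, gives four of the parsimonious Gaussian mixture models of McNicholas and Murphy (2008). The analyst must choose $G$, $q$ and the loading structure.

For fixed $p$, the penalized likelihood choice of $G$ is well understood (Keribin, 2000; Gassiat and van Handel, 2013). For large $p$, Pan and Shen (2007) placed a LASSO penalty on the means. Bhattacharya and McNicholas (2012) observed that the BIC selects too few components when $p\gg n$. They attributed this to the size of its penalty and proposed a LASSO-penalized BIC (LPBIC) for choosing $G$ and $q$ together. On their leukaemia data, the BIC takes one component with two factors, and the LPBIC takes two components with one factor. This disagreement raises the question studied here. A cluster and a factor each add one direction of variation and about $p$ parameters, so when can the data say how many there are of each?

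Gassiat and Naulet (2026) obtained minimax rates for estimating $G$, with the dependence on the dimension determined up to constants. Their model has known covariance and no factors, and their regime requires $n\gtrsim p$. Eigenvalue methods see only the directions above the spectral limit of Baik, Ben Arous and Péché (2005), and do not say which of them are clusters. Zhong, Su and Fan (2022) estimate the latent distribution along such directions.

Exact thresholds are known for related problems in which the latent distribution is given. Lelarge and Miolane (2019) computed the mutual information of the symmetric spiked model, and Montanari and Wu (2024) transferred their formula to $p/n\to\infty$. El Alaoui, Krzakala and Jordan (2020) found the detection threshold of the rank-one symmetric model. Skeja et al. (2026) give sharp thresholds for counting planted communities, within the class of low-degree tests. Conde Mendes et al. (2026) show, in a two-spike model, that message passing can recover a hidden direction through its dependence on a visible one. We use this last idea, with the dependence supplied by the unknown mixture.

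The present paper finds the exact threshold for selecting the whole model when the latent distribution is unknown. For almost every configuration, selection is possible as soon as detection is. We also show that the underestimation of $G$ persists when the penalty is removed altogether, because the maximized likelihood itself prefers a factor to a cluster.

Section 2 defines the criterion, and Section 3 states the results. Examples are given in Section 4 and a discussion in Section 5. The proofs are in the appendices.

## 2 Method

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Any mixture (1) can be written as
$$
x_i=\mu+\Psi^{1/2}(\beta Uz_i+e_i),\qquad \beta=(np)^{-1/4},\qquad z_i\sim\nu=\sum_{g=1}^G\pi_gN(a_g,\Omega_g),\tag{2}
$$
where $e_i\sim N(0,I_p)$ is independent of $z_i$, and $U$ is $p\times r$ with $U'U=pI_r$. The *latent law* $\nu$ has mean zero, and we denote its covariance by $S$. The signal in the standardized data has the eigenvalues of $\sqrt{p/n}\,S$. On this scale, the spectral limit for an eigenvalue of $S$ is $1$. For a matrix or scalar $R$, we write $R\nu$ for the law of $Rz$, $z\sim\nu$.

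A *model* $M=(G,q,\tau)$ is the class of mixtures, in any dimension, of at most $G$ Gaussian laws whose covariances have rank at most $q$. The covariances are equal if $\tau=0$ and free if $\tau=1$. Put $|M|=G+q+\tau$.

Every model is closed under affine maps. It is also closed under weak limits, since a component whose weight does not vanish must have bounded parameters. Finite Gaussian mixtures are identifiable, so there is a *true model* $M_0$ such that $\nu\in M$ if and only if $M\ge M_0$ coordinatewise.

The criterion finds a few directions from one part of the sample and compares models on the projection of another part. A projection of fresh data never needs a model larger than $M_0$. The difficulty is to find directions for which no smaller model will do.

Fix $\eta\in(0,1/3)$ and a centred, finitely supported law $\sigma$ on some $\mathbb R^k$. Split the sample into a variance block and a test block, each of size $N=\lfloor\eta n\rfloor$, and a training block of size $m=n-2N$. Let $\hat\Psi$ and $\check\Psi$ be the diagonal matrices of sample variances in the variance and test blocks, respectively. With $X$ the $m\times p$ training matrix and $H=I-\mathbf 1\mathbf 1'/m$, put
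$$
K=HX\hat\Psi^{-1}X'H,\qquad \hat Y=\frac1{\sqrt{mp}}\Big(K-\frac{\operatorname{tr}K}{m-1}H\Big).
$$
Let $\Xi_\sigma$ be the law of an $m\times k$ matrix $F$ with independent rows from $\sigma$, conditioned on $|F'\mathbf 1|\le m^{3/4}$. Draw a matrix of scores $F$ from the distribution proportional to
$$
\exp\Big\{\tfrac12\operatorname{tr}(F'\hat YF)-\tfrac1{4m}\|F'F\|_F^2\Big\}\,\Xi_\sigma(dF),\tag{3}
$$
and turn the scores into directions by
$$
B=\hat\Psi^{-1}X'HF/\sqrt{np}.\tag{4}
$$

For two laws on $\mathbb R^k$, let $d$ be the $L^1$ distance between their characteristic functions with respect to $N(0,I_k)$. Let $\hat\omega$ be the empirical law of $B'x_i$ over the test block, and define
$$
D(M)=\inf_{\omega\in M}d\big(\hat\omega,\ \omega*N(0,B'\check\Psi B)\big).
$$
Enumerate as $(\eta_j,\sigma_j)$, $j\ge1$, all pairs for which $\eta$ and the atoms and weights of $\sigma$ are rational. Write $D_j$ for the corresponding statistic. The selected model $\hat M$ minimizes, over all models,
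$$
\max_jD_j(M)+|M|\,n^{-1/3}.\tag{5}
$$
The maximum is over those $j\le\log n$ for which $\eta_j\ge1/\log n$ and $\Xi_{\sigma_j}$ is defined. Penalized minimum-distance selection goes back to Chen and Kalbfleisch (1996).

Sampling from (3) may take exponential time, so we also define a *fast version*. Suppose that bounds $G\le\bar G$ and $q\le\bar q$ are given, and put $\bar r=\bar G(\bar q+1)$. Fix one $\eta<1/(\bar r+2)$, and remove $\bar r$ further blocks of size $N$ from the training block.

1. Compute $B$ from (4), with $F$ equal to $\sqrt n$ times a leading unit eigenvector of $\hat Y$.
2. For each further block in turn, draw a standard Gaussian vector $t$ and compute $u_i=t'B'(x_i-\bar x)$ on that block. Apply (4) to the block with scores $(\cos u_i,\sin u_i)$, and append the two resulting columns to $B$.
3. Minimize $D(M)+|M|n^{-1/3}$ over the models within the bounds.

## 3 Asymptotic Properties

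### 3.1 Properties

Fix a sequence $p=p_n$. We use the following assumptions.

**I.** As $n\to\infty$, $p/n\to\infty$ at any rate, and $\nu$ is fixed. The vector $\mu$ and the positive diagonal matrix $\Psi$ are arbitrary.

**II.** In (2), $U'U/p\to I_r$, and the rows of $U$ satisfy $\max_j|U_j|^2\le\sqrt p$.

**III.** There are at least two components, and no eigenvector of $S$ is orthogonal to a difference $a_g-a_h$, $g\ne h$.

Assumption II keeps the share of signal in each variable at $O(n^{-1/2})$.

Assumption III says that $\det[v,Sv,\dots,S^{r-1}v]\ne0$ for each difference $v=a_g-a_h$. Any law with distinct means and nonsingular $S$ has a linear image with this property: whiten it, rotate it so that no difference has a zero coordinate, and rescale the coordinates by distinct positive factors. These determinants are therefore nonzero polynomials in the weights, means and loadings, whenever $r$ is small enough for $S$ to be nonsingular. Hence III holds for Lebesgue-almost every configuration.

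For a positive semidefinite $r\times r$ matrix $Q$, and independent $z\sim\nu$ and $\xi\sim N(0,I_r)$, define
$$
h_\nu(Q)=\mathrm{KL}\big(\text{law of }Q^{1/2}z+\xi\ \big\|\ N(0,I_r)\big),\qquad \Phi_\nu(Q)=h_\nu(Q)-\tfrac14\|Q\|_F^2,
$$
$$
\Phi^*(\nu)=\max_Q\Phi_\nu(Q),\qquad \kappa(\nu)=\sup_{Q\ne0}\frac{2\sqrt{h_\nu(Q)}}{\|Q\|_F}.
$$
The function $\Phi_\nu$ is the potential of Lelarge and Miolane (2019). The number $\kappa$ measures signal strength: $\kappa(\sqrt\lambda\,\nu)=\lambda\kappa(\nu)$, and $\Phi^*(\nu)>0$ if and only if $\kappa(\nu)>1$.

We say that $\nu$ *rules out* $M$ if $Q\nu\notin M$ for every maximizer $Q$ of $\Phi_\nu$. We say that $M$ is *testable at* $\nu$ if there are a constant $c>0$ and a sequence of tests such that, along every parameter sequence satisfying I and II:

- the rejection probability is $O(e^{-cn})$ if the latent law belongs to $M$;
- the rejection probability tends to one if the latent law is $\nu$.

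**Theorem 1.** *Assume I and II, with $\nu$ arbitrary.*

**Part a.** *A model $M$ is testable at $\nu$ if and only if $\nu$ rules out $M$.*

**Part b.** *If $\nu$ rules out every model that does not contain it, then $\mathbb P(\hat M=M_0)\to1$.*

Part b includes pure noise, whose latent law belongs to every model. Under III, the characterization reduces to one inequality, and the converse needs no exponential requirement.

**Theorem 2.** *Assume I to III.*

**Part a.** *If $\kappa(\nu)>1$, then $\mathbb P(\hat M=M_0)\to1$.*

**Part b.** *Let $\kappa(\nu)<1$. Consider any procedure that selects $(1,0,0)$ with probability tending to one for $N(0,I_p)$ data. It also does so along some parameter sequence satisfying I and II with latent law $\nu$.*

**Part c.** *If $\|S\|>\{1-(\bar r+2)\eta\}^{-1/2}$, the fast version selects $M_0$ with probability tending to one. It can be implemented in time polynomial in $n$ and $p$.*

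The impossibility statements in both theorems are proved with $\mu=0$ and $\Psi=I$ known. They remain true if $U$ is known to have at most $s$ nonzero rows, where $s/\sqrt{np}\to\infty$. Thus neither a LASSO penalty nor any other use of sparsity lowers the threshold in this range, even when $s/p\to0$. A corresponding sparsity boundary appears in the two-class phase diagram of Jin, Ke and Wang (2017).

### 3.2 Criteria That Count Parameters

Now fit (1) with isotropic noise. Let $\ell(M)$ be the maximized log-likelihood and $\rho(M)$ the number of free parameters. For $M=(G,q,\tau)$, put $k=G-1+q$ if $\tau=0$, and $k=G-1+Gq$ if $\tau=1$. The model $M^\flat=(1,k,0)$ has the same number of signal directions as $M$ and only one component.

**Theorem 3.** *Assume I and II, with $\Psi$ isotropic and $\nu$ arbitrary. For every $M$ with $G\ge2$, we have $\rho(M^\flat)<\rho(M)$, and there is $c>0$ such that*
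$$
\mathbb P\big\{\ell(M^\flat)-\ell(M)\ge c\sqrt{np}\big\}\to1.
$$

Consider any criterion $2\ell(M)-\mathrm{pen}_n(\rho(M))$ with a nondecreasing, possibly data-dependent, penalty. Examples are the AIC, the BIC and the unpenalized likelihood. On a fixed finite list that contains $M^\flat$ whenever it contains $M$, such a criterion selects $G=1$ with probability tending to one. This holds however large $\kappa(\nu)$ is.

## 4 Examples

### 4.1 The Value of the Threshold

**Proposition.** *Always $\kappa(\nu)\ge\|S\|$. Equality holds for two equally weighted components with common loadings. If $q=0$ and $G\ge2$, then $\kappa(\nu)\ge\|S\|_F/(2\sqrt{\mathrm{Ent}})$, where $\mathrm{Ent}=-\sum_g\pi_g\log\pi_g$.*

For two balanced groups with common loadings, the threshold is therefore $\|S\|=1$. The fast version comes arbitrarily close to it as $\eta$ decreases. For two groups with weights $0.05$ and $0.95$ and no factors, $\kappa(\nu)>1.12\|S\|$, so (5) succeeds below the spectral limit.

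### 4.2 Weak Clusters and Weak Factors

Take $r=q+1$, $0<\epsilon<1$, and
$$
\nu=\tfrac12N(a,\Omega)+\tfrac12N(-a,\Omega),\qquad a=\epsilon\mathbf 1,\qquad \Omega=\operatorname{diag}(2,\epsilon,\epsilon^2,\dots,\epsilon^{q-1},0).
$$
The vectors $a,\Omega a,\dots,\Omega^qa$ span $\mathbb R^r$. The same is then true with $S=\Omega+aa'$ in place of $\Omega$, so III holds.

For small $\epsilon$, only one eigenvalue of $S$ exceeds the spectral limit. Without the first factor, the data could not be told from noise. Nevertheless, the fast version with small $\eta$ finds both clusters and all $q$ factors.

### 4.3 An Exceptional Configuration

Take instead $\Omega=\operatorname{diag}(2,0)$ and $a=(0,\epsilon)'$, with $2\epsilon^2\le1$. Inequality (7) of Appendix A gives
$$
h_\nu(Q)\le h_\nu\{\operatorname{diag}(Q_{11},0)\}+\epsilon^2Q_{12}^2+\tfrac14\epsilon^4Q_{22}^2.
$$
Hence $\Phi_\nu$ has a maximizer of the form $\operatorname{diag}(Q_{11},0)$. The false model $(1,1,0)$ is not testable at $\nu$, although $\kappa(\nu)=2$.

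## 5 Discussion

For almost every mixture of the form (1) with at least two components, the number of components, the number of factors and the loading structure all become recoverable at the point $\kappa=1$. This happens on a scale where the directions of the means and loadings cannot themselves be estimated (Montanari and Wu, 2024). Theorem 3 shows that adjusting a parameter-count penalty cannot reach this point.

The results have limitations. They are asymptotic for fixed $\nu$, and we expect configurations close to violating III to need large samples. No numerical study is reported. The case $\kappa=1$ is not treated. For exceptional configurations with $\kappa>1$, our converse concerns only tests of exponentially small level.

We have not considered component-specific noise, the choice between isotropic and diagonal noise, or mixtures with $O(\sqrt{np})$ informative variables. In the last of these settings, sparse methods such as the LPBIC may have an advantage.

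## Appendix A: Properties of the Potential

Throughout the appendices, "w.h.p." means with probability tending to one, and projectors are orthogonal.

The divergence of $Az+\xi$ from standard Gaussian noise depends on $A$ only through $A'A$. Observing $z$ at level $Q+\Delta$ is thus equivalent to observing it at levels $Q$ and $\Delta$ with independent noise. Put $\hat z=\mathbb E[z\mid Q^{1/2}z+\xi]$. For $\Delta\succeq0$, the chain rule gives
$$
\tfrac12\mathbb E|\Delta^{1/2}\hat z|^2\le h_\nu(Q+\Delta)-h_\nu(Q)\le\tfrac12\operatorname{tr}(\Delta S).\tag{6}
$$
The lower bound holds because a law with mean $v$ has divergence at least $|v|^2/2$ from $N(0,I)$. The upper bound follows from convexity.

Hence $\Phi_\nu$ is continuous and tends to $-\infty$ with $\|Q\|$, and $\Phi^*(c\nu)$ is nondecreasing in $c>0$. For a projector $P$, we have $h_{P\nu}(Q)=h_\nu(PQP)$. Since the divergence is weakly lower semicontinuous, so is $\nu\mapsto\Phi^*(\nu)$.

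**Lemma 1.** *Assume III. Let $V$ be a nonzero proper subspace of $\mathbb R^r$, and let $P_\perp$ project onto $V^\perp$. Then $t\mapsto\mathbb E[P_\perp z\,e^{\mathrm it'z}]$ does not vanish identically on $V$.*

*Proof.* Suppose that it does. Differentiating at zero gives $SV\subseteq V$, so $S$ has eigenvectors $v\in V$ and $w\in V^\perp$. Taking $t=uv$ gives, for all real $u$,
$$
\sum_g\pi_g\,(w'a_g+\mathrm iu\,w'\Omega_gv)\exp\big(\mathrm iu\,v'a_g-\tfrac12u^2v'\Omega_gv\big)=0.
$$
By III, the numbers $v'a_g$ are distinct. Exponentials of distinct polynomials without constant term are linearly independent over the polynomials. Thus $w'a_g=0$ for every $g$, which contradicts III. ∎

**Lemma 2.** *If III holds and $\kappa(\nu)>1$, every maximizer of $\Phi_\nu$ is invertible.*

*Proof.* A maximizer $Q$ is nonzero because $\Phi^*(\nu)>0$. Suppose that its range $V$ is proper, and apply (6) with $\Delta=uP_\perp$. Since $\|Q+\Delta\|_F^2=\|Q\|_F^2+O(u^2)$, maximality forces $P_\perp\hat z=0$. Hence $\mathbb E[P_\perp z\exp\{\mathrm it'(Q^{1/2}z+\xi)\}]=0$ for all $t$. Dividing by $e^{-|t|^2/2}$ contradicts Lemma 1. ∎

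For invertible $Q$, we have $Q\nu\in M$ if and only if $\nu\in M$. Theorem 2a therefore follows from Theorem 1b.

*Proof of the Proposition.* Among laws with a given variance, the centred Gaussian is closest to $N(0,1)$ in divergence. For a leading unit eigenvector $v$ of $S$, this gives $2h_\nu(uvv')\ge u\|S\|-\log(1+u\|S\|)$. Letting $u\to0$ shows that $\kappa\ge\|S\|$.

Next let $\nu=\frac12N(a,\Omega)+\frac12N(-a,\Omega)$. Put $v=Q^{1/2}a$, $A=Q^{1/2}\Omega Q^{1/2}$ and $u=v'(I+A)^{-1}v$. Inserting $N(0,I+A)$ as an intermediate law gives
$$
h_\nu(Q)=h_0(u)+\tfrac12\{\operatorname{tr}A-\log\det(I+A)\}+\tfrac12(|v|^2-u),
$$
where $h_0$ corresponds to a symmetric sign. Its derivative is $\frac12\mathbb E\tanh(u+\sqrt u\,\xi)\le u/2$, so $h_0(u)\le u^2/4$. Therefore
$$
h_\nu(Q)\le\tfrac12\{\operatorname{tr}A-\log\det(I+A)\}+\tfrac12v'Av+\tfrac14|v|^4.\tag{7}
$$
The right side is at most $\frac14\|A+vv'\|_F^2\le\frac14\|S\|^2\|Q\|_F^2$, which gives the equality.

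If $q=0$, the mutual information between $z$ and $Q^{1/2}z+\xi$ is at most $\mathrm{Ent}$. Hence $h_\nu(Q)\ge\frac12\operatorname{tr}(QS)-\mathrm{Ent}$. Take $Q=4\,\mathrm{Ent}\cdot S/\|S\|_F^2$. ∎

## Appendix B: Proofs of the Impossibility Results

We use the theorem of Lelarge and Miolane (2019, Corollary 42). Let $z_i$ be independent with a law $\omega$ on $\mathbb R^r$ having a finite second moment. Observe $z_i'z_j/\sqrt n$, for $i<j$, in independent standard Gaussian noise. Then the mutual information divided by $n$ tends to $\frac14\|\mathbb Ezz'\|_F^2-\Phi^*(\omega)$.

Let $Z$ have rows $z_i'$, and let $\mathsf N$ be an $n\times n$ standard Gaussian matrix. For sub-Gaussian $\omega$, it follows that
$$
\mathrm{KL}\big(ZZ'/\sqrt{2n}+\mathsf N\ \big\|\ \mathsf N\big)=n\Phi^*(\omega)+o(n).\tag{8}
$$
Indeed, the divergence is $\mathbb E\|ZZ'\|_F^2/(4n)$ minus the mutual information, and the diagonal entries contribute $O(1)$.

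Now let the rows of $U$ be independent copies of $\varpi^{-1/2}b\zeta$. Here $b$ is Bernoulli$(\varpi)$, and $\zeta$ is independent of $b$ and either standard Gaussian or uniform on the sphere of radius $\sqrt r$. Assume that $\varepsilon=\sqrt{n/p}/\varpi\to0$. Let $E$ be an $n\times p$ standard Gaussian matrix, with law $\mathbb P_0$. The first assertion below extends Theorem 4.3 of Montanari and Wu (2024) to sparse rows.

**Lemma 3.** *Let $\omega$ be centred and sub-Gaussian. Let $Z$ have a law $\Xi$ supported on $\{\|Z\|_F^2\le C_0n\}$, at total variation distance $o(1)$ from $\omega^{\otimes n}$. Let $\mathbb P_1$ be the law of $X=\beta ZU'+E$. Then*
$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=n\Phi^*(\omega)+o(n).
$$
*If $\kappa(\omega)<1$, a draw $F$ from the posterior of $Z$ satisfies $\mathbb E\|F'Z\|_F^2=o(n^2)$.*

*Proof.* We use Lindeberg's replacement method. Given $Z=F$, the columns of $X$ are independent, each with a likelihood ratio $l_F$ relative to noise. By the symmetry of $\zeta$,
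$$
l_F(e)-1=\varpi\,\mathbb E_\zeta\big[\cosh(e'v)\exp(-|v|^2/2)-1\big],\qquad v=\beta\varpi^{-1/2}F\zeta.
$$
We have $|v|^2\le C_0\varepsilon|\zeta|^2$. Under noise, the bracket has $L^3$ norm at most $C|v|^2\exp(C|v|^2)$. Moreover,
$$
\mathbb E_0\,l_Fl_{\tilde F}=1+\varpi^2\,\mathbb E\big[\cosh(\beta^2\varpi^{-1}\zeta'F'\tilde F\tilde\zeta)-1\big],
$$
and $\beta^2\varpi^{-1}\|F'\tilde F\|_F\le C_0\varepsilon$. Hence, uniformly on the support of $\Xi$,
$$
\|l_F-1\|_{L^3}\le C\sqrt{n/p},\qquad \mathbb E_0\,l_Fl_{\tilde F}=1+\{1+o(1)\}\frac{\|F'\tilde F\|_F^2}{2np}.\tag{9}
$$
Call $ZZ'/\sqrt{2np}+\mathsf N$ a *square observation*. Its likelihood ratio also satisfies (9), by direct calculation.

Let $\mathcal O$ be any collection of conditionally independent observations of these two kinds, and put $J(\mathcal O)=n^{-2}\mathbb E\|\mathbb E[ZZ'\mid\mathcal O]\|_F^2$. By the chain rule, one further observation raises the divergence from noise by $\mathbb E\,\mathbb E_0[\bar l\log\bar l]$, where $\bar l$ is the posterior mean of $l_F$. For $t\ge-1$,
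$$
|(1+t)\log(1+t)-t-t^2/2|\le|t|^3.
$$
By (9), the increase for either kind of observation is therefore
$$
\frac n{4p}\{J(\mathcal O)+o(1)\},\tag{10}
$$
uniformly in $\mathcal O$. Replacing the $p$ columns, one at a time, by square observations changes the divergence by $o(n)$. Together, $p$ square observations are equivalent to the observation in (8).

It remains to replace $\Xi$ by $\omega^{\otimes n}$. The two laws share a component of mass $1-o(1)$. The divergence of a two-part mixture is within $\log2$ of the weighted mean of the two divergences. By convexity, each remaining part contributes at most the integral of $\|Z\|_F^4/(4n)$ over that part. This is $o(n)$ by the Cauchy–Schwarz inequality, which proves the first assertion.

For the second, choose $\delta>0$ with $\sqrt{1+\delta}\,\kappa(\omega)<1$, and append $\lfloor\delta p\rfloor$ square observations to $X$. Since $J$ increases with the collection, (10) shows that the divergence is at least $\delta nJ(X)/4-o(n)$. By the replacement argument, it is at most $n\Phi^*\{(1+\delta)^{1/4}\omega\}+o(n)=o(n)$. Thus $J(X)=n^{-2}\mathbb E\|F'Z\|_F^2\to0$. ∎

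In the next two proofs, take $\mu=0$, $\Psi=I$, spherical $\zeta$ and $\varpi=s/(2p)$, where $s\le p$ and $s/\sqrt{np}\to\infty$. Let $\Xi$ be $\nu^{\otimes n}$ conditioned on $\|Z\|_F^2\le(1+\operatorname{tr}S)n$, an event that holds w.h.p.

Let $\mathcal U_n$ be the set of matrices $U$ with at most $s$ nonzero rows, $\max_j|U_j|^2\le\sqrt p$, and $\|U'U/p-I\|\le(n/s)^{1/4}$. Bernstein's inequality gives
$$
\mathbb P(U\notin\mathcal U_n)=O(e^{-c\sqrt{ns}})=o(e^{-n}).
$$
Every sequence from $\mathcal U_n$ satisfies II. A bound that holds along all such sequences holds uniformly over $\mathcal U_n$.

*Proof of Theorem 1a, necessity.* Suppose that a maximizer $Q$ has $Q\nu\in M$, and let $P$ project onto its range. Then $P\nu\in M$ and $\Phi^*(P\nu)\ge\Phi_\nu(Q)=\Phi^*(\nu)$.

Let $\mathbb P_2$ be the law of $\beta ZPU'+E$, and put $L_2=d\mathbb P_2/d\mathbb P_0$. The function $\log L_2$ is convex, and $U(I-P)$ has mean zero given $(Z,UP,E)$. Jensen's inequality gives $\mathbb E_1\log L_2\ge\mathbb E_2\log L_2$. By Lemma 3,
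$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)-\mathrm{KL}(\mathbb P_2\|\mathbb P_0)\le o(n).
$$
If $M$ were testable, some test would reject with probability $1-o(1)$ under $\mathbb P_1$ and $O(e^{-cn})$ under $\mathbb P_2$. The divergence would then be at least $cn-o(n)$, a contradiction. ∎

*Proof of Theorem 2b.* We restrict a second moment to small overlaps; compare Mossel, Sly and Sohn (2024). Write $L=d\mathbb P_1/d\mathbb P_0=\int L_F\,\Xi(dF)$. Let $L_\epsilon$ be the same integral over $\{\|F'Z\|_F\le\epsilon n\}$, where $Z$ is the true latent matrix. Lemma 3 shows that $L_\epsilon/L\to1$ in probability. By (9), for large $n$,
$$
\mathbb EL_\epsilon\le2\,\mathbb E\Big[\exp\big\{(1+o(1))\,n\|R\|_F^2/2\big\}\,\mathbf 1\{\|R\|_F\le\epsilon\}\Big],\qquad R=\frac1n\sum_iz_i\tilde z_i',
$$
where all $z_i,\tilde z_i$ are independent with law $\nu$.

If $\|A\|_F=1$, the variable $z'A\tilde z$ is centred and sub-exponential, with variance at most $\|S\|^2\le\kappa(\nu)^2<1$. Apply Chernoff's bound on a sufficiently fine finite net of such $A$. This gives $\delta,\epsilon>0$ such that
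$$
\mathbb P(\|R\|_F>t)\le Ce^{-(1+\delta)nt^2/2}\qquad(0\le t\le\epsilon).
$$
Hence $\mathbb EL_\epsilon=O(1)$, and $L$ is bounded in $\mathbb P_1$-probability.

For any event $\mathcal A$ and any $C$, we have $\mathbb P_1(\mathcal A)\le\mathbb P_1(L>C)+C\,\mathbb P_0(\mathcal A)$. The procedure therefore selects $(1,0,0)$ w.h.p. under $\mathbb P_1$. By averaging, it does so along some deterministic sequence from $\mathcal U_n$. ∎

## Appendix C: Proof of the Consistency of the Criterion

For a matrix of directions $B$, put
$$
R_B=\beta B'\Psi^{1/2}U,\qquad \Gamma_B=B'\Psi B.
$$
Up to translation, the projection of a fresh observation has law $R_B\nu*N(0,\Gamma_B)$. Let $\mathcal R_M$ be the set of $k\times r$ matrices $R$ with $R\nu\in M$, and define
$$
D^0(M)=\inf_{\omega\in M}d\big(R_B\nu*N(0,\Gamma_B),\ \omega*N(0,\Gamma_B)\big).
$$
Note that $D^0(M)=0$ if $\nu\in M$.

**Lemma 4.** *Let $B$ be independent of the test block.*

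*(i) Put $\mathcal E=\sup_M|D(M)-D^0(M)|$. For large $n$ and $2\le l\le N$, we have $\|\mathcal E\|_{L^l}\le C\sqrt{l/N}+2\|S\|n^{-1/2}$, where $C$ is an absolute constant.*

*(ii) Given $M$, $k$, $C_0$ and $\epsilon>0$, there is $c>0$ such that $D^0(M)\ge c$ whenever $\|R_B\|,\|\Gamma_B\|\le C_0$ and $R_B$ is at distance at least $\epsilon$ from $\mathcal R_M$.*

*Proof.* Condition on $B$. At each $t$, the error of the empirical characteristic function has $L^l$ norm at most $C\sqrt{l/N}$.

Next, $t'B'\check\Psi Bt=w\,t'\Gamma_Bt$, where $w$ is a fixed convex combination of the ratios $\check\Psi_{jj}/\Psi_{jj}$. Each ratio is a sample variance of uniformly sub-Gaussian variables. By II, their variance lies in $[1,1+\|S\|n^{-1/2}]$. Thus
$$
\|w-1\|_{L^l}\le C\sqrt{l/N}+\|S\|n^{-1/2}.\tag{11}
$$
For $u,w\ge0$, we have $|e^{-u}-e^{-uw}|\le2|w-1|$. Integrating over $t$ and using the triangle inequality gives (i).

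If (ii) failed, there would be $R\notin\mathcal R_M$ and laws in $M$ whose characteristic functions converge in $L^1_{\rm loc}$ to that of $R\nu$. These laws would converge weakly to $R\nu$, which is impossible because $M$ is closed. ∎

Now take a block of size $m$, with $m/n\to\alpha>0$, disjoint from the variance block. Denote its latent and noise matrices by $Z$ and $E$, and put
$$
W=(EE'-pI)/\sqrt{mp},\qquad Y=\sqrt\alpha\,ZZ'/m+W.
$$
With probability at least $1-2e^{-t^2/2}$, the singular values of $E$ lie within $\sqrt m+t$ of $\sqrt p$ (Davidson and Szarek, 2001). Hence $\|W\|\le2+o_P(1)$, and $\|W\|$ has bounded moments.

**Lemma 5.** *For fixed $\eta$, $\|\hat Y-HYH\|=o_P(1)$. Uniformly over scores with $\|F\|_F^2\le b^2n$, the directions (4) satisfy*
$$
R_B=F'Z/n+o_P(1),\qquad \|\Gamma_B\|\le b^2+o_P(1).
$$

*Proof.* Put $T=\Psi\hat\Psi^{-1}$, which is independent of $(Z,E)$. Given the latent variables, $(N-1)/T_{jj}$ is noncentral chi-squared with $N-1$ degrees of freedom. Hence $\mathbb ET_{jj}^8\le C$. The bound (11) with $l=8$ and the Cauchy–Schwarz inequality give $\mathbb E(T_{jj}-1)^4\le Cn^{-2}$. Consequently,
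$$
\|T-I\|_F^2=O_P(p/n),\qquad \|T-I\|=O_P(p^{1/4}n^{-1/2}),
$$
$$
U'TU/p=I+o_P(1),\qquad \|TU\|_F^2=O_P(p),\qquad \|ETU\|=O_P(\sqrt{np}).
$$
For diagonal $\Delta$ independent of $E$, Bernstein's inequality on a net of the unit sphere gives
$$
\|E\Delta E'-(\operatorname{tr}\Delta)I\|=O_P(\sqrt m\|\Delta\|_F+m\|\Delta\|).
$$
Taking $\Delta=T-I$ and $\Delta=T^2$ yields
$$
ETE'=(\operatorname{tr}T)I+\sqrt{mp}\,\{W+o_P(1)\},\qquad \|ET\|=\sqrt p\,\{1+o_P(1)\}.
$$

Expand $K=H(\beta ZU'+E)T(\beta ZU'+E)'H$. The cross terms have norm $O_P(\beta n\sqrt p)=o_P(\sqrt{np})$. Thus
$$
K=(\operatorname{tr}T)H+\sqrt{mp}\,\{HYH+o_P(1)\}.
$$
Since $\operatorname{tr}(HYH)=O_P(1)$, the first assertion follows.

For the others, $\Psi^{1/2}B=\beta^2T(\beta UZ'+E')HF$ has norm at most $b+o_P(1)$, and
$$
R_B=\frac{F'HZ}n\,\frac{U'TU}p+\beta^3F'HETU.
$$
The last term is $O_P\{(n/p)^{1/4}\}$. Finally, $\|HZ-Z\|=O_P(1)$ because $\nu$ is centred. ∎

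Let $\sigma$ be a centred, finitely supported law in the ball of radius $b$ in $\mathbb R^r$. For a symmetric matrix $Y$, let $mf(Y)$ be the logarithm of the total mass of (3), with $Y$ in place of $\hat Y$. Then
$$
|f(Y)-f(\tilde Y)|\le b^2\|Y-\tilde Y\|/2.\tag{12}
$$
For a centred sub-Gaussian law $\omega$, write $Y_\omega=ZZ'/m+W$ with $Z\sim\omega^{\otimes m}$.

**Lemma 6.** *We have $f(Y_\omega)\le\Phi^*(\omega)+o_P(1)$ and $f(Y_\sigma)=\Phi^*(\sigma)+o_P(1)$.*

*Proof.* Use the setting of Lemma 3 with $m$ in place of $n$, $\varpi=1$ and Gaussian $\zeta$. Put $Y_X=(XX'-pI)/\sqrt{mp}$ and $A=F'F/\sqrt{mp}$. Given the latent matrix $F$, the log-likelihood ratio is
$$
\tfrac p2\operatorname{tr}\{A(I+A)^{-1}-\log(I+A)\}+\tfrac12\operatorname{tr}\{(I+A)^{-1}F'Y_XF\}.
$$
On the support of $\Xi_\sigma$, $\|A\|\le b^2\sqrt{m/p}$. The likelihood ratio $L_\sigma$ for the prior $\Xi_\sigma$ therefore satisfies
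$$
m^{-1}\log L_\sigma=f(Y_X)+O(\sqrt{m/p})(1+\|Y_X\|).
$$

Generate $X$ from $\omega^{\otimes m}$, conditioned on a ball as in Appendix B. Expanding $XX'$ shows that $\mathbb E\|Y_X-ZZ'/m-W\|\to0$. Gibbs' inequality and Lemma 3 give
$$
\mathbb E\log L_\sigma\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=m\Phi^*(\omega)+o(m).
$$
If $X$ is instead generated from $\Xi_\sigma$, this holds with equality and $\omega=\sigma$. Since $f(Y_\omega)$ is bounded in $L^2$, removing either conditioning changes its mean by $o(1)$. Both assertions therefore hold in expectation.

The gradient of $f(Y_\omega)$ in $E$ has Frobenius norm at most $b^2\|E\|/\sqrt{mp}$. Replacing a row $z_i$ by $\tilde z_i$ changes $f(Y_\omega)$ by at most
$$
b^2m^{-3/2}|z_i-\tilde z_i|\,(\|Z\|_F+\|\tilde Z\|_F)/2.
$$
The Gaussian Poincaré and Efron–Stein inequalities give $\operatorname{Var}f(Y_\omega)=O(1/m)$. ∎

The next lemma is the central step. It shows that the scores cannot concentrate on any part of the latent space that $M$ could explain.

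**Lemma 7.** *If $\nu$ rules out $M$, there are $j$ and $c>0$, depending only on $\nu$ and $M$, such that $D_j(M)>c$ w.h.p.*

*Proof.* The set $\{Q:Q\nu\in M\}$ is closed and contains no maximizer. Hence $\Phi_\nu\le\Phi^*(\nu)-4\delta$ on this set, for some $\delta>0$. Let $\mathcal P$ be the set of projectors $P$ with $P\nu\in M$. Since $\Phi_{P\nu}(Q)\le\Phi_\nu(PQP)$,
$$
\Phi^*(P\nu)\le\Phi^*(\nu)-4\delta\qquad(P\in\mathcal P).\tag{13}
$$

By lower semicontinuity, we can choose a rational $\eta$ so small that $\Phi^*(\alpha^{1/4}\nu)>\Phi^*(\nu)-\delta$, where $\alpha=1-2\eta$. Truncating $\alpha^{1/4}\nu$ at radius $b/2$ moves it by $O(e^{-cb^2})$ in the quadratic Wasserstein distance. Discretizing and recentring gives a rational law $\sigma$ in the ball of radius $b$, at distance $o(b^{-2})$ from $\alpha^{1/4}\nu$.

Take $b$ large. Then $\Phi^*(\sigma)>\Phi^*(\nu)-\delta$, and a coupling of the rows gives $b^2\|Y-Y_\sigma\|/2\le\delta$ w.h.p. Let $j$ be the index of $(\eta,\sigma)$. By (12) and Lemma 6,
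$$
f(Y)\ge\Phi^*(\nu)-2\delta-o_P(1).
$$

Fix $P\in\mathcal P$, and put $Y_P=\sqrt\alpha\,ZPZ'/m+W$. Lemma 6, monotonicity in the scale, and (13) give
$$
f(Y_P)\le\Phi^*(\nu)-4\delta+o_P(1).
$$
Consider the set of scores with $\|F'Z(I-P)\|_F^2\le2\delta m^2$. On this set, the exponent in (3) for $Y$ exceeds the exponent for $Y_P$ by at most $\delta m$. Using $\hat Y$ instead of $Y$ changes the exponent by $o_P(m)$, uniformly on the support of $\Xi_\sigma$. This follows from Lemma 5 and $\|HF-F\|_F\le m^{1/4}$. The probability of the set under (3) is thus at most
$$
\exp\big[m\{f(Y_P)+\delta-f(Y)+o_P(1)\}\big]\le\exp\big[-m\{\delta-o_P(1)\}\big].
$$

The norm $\|F'Z\|_F/m$ is bounded by a constant w.h.p. Applying the preceding bound on a finite net of $\mathcal P$ shows that, w.h.p.,
$$
\|F'Z(I-P)\|_F\ge\sqrt\delta\,m\qquad\text{for all }P\in\mathcal P.
$$
If $R\in\mathcal R_M$, the projector $P$ onto the row space of $R$ belongs to $\mathcal P$, because $P\nu$ is a linear image of $R\nu$. Since $R(I-P)=0$, we obtain $\|F'Z/n-R\|_F\ge\sqrt\delta\,m/n$. Lemmas 4 and 5 complete the proof. ∎

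*Proof of Theorem 1a, sufficiency.* Reject $M$ when $D_j(M)>c$, with $j$ and $c$ from Lemma 7. The power tends to one. If the latent law belongs to $M$, then $D_j(M)\le\mathcal E$. Apply Markov's inequality and Lemma 4(i), with $l$ a sufficiently small multiple of $N$. For large $n$, the rejection probability is at most $e^{-l}$. ∎

*Proof of Theorem 1b.* Summing the bound of Lemma 4(i) over the indices in (5) gives
$$
\max_jD_j(M_0)=O_P\{n^{-1/2}(\log n)^{3/2}\}=o_P(n^{-1/3}).
$$
Hence, w.h.p., $M_0$ is preferred to every $M$ with $|M|>|M_0|$. There are finitely many other competitors, and none contains $\nu$. By Lemma 7, their values of (5) exceed a positive constant w.h.p., while that of $M_0$ tends to zero. ∎

## Appendix D: Proof of Theorem 2c

Let $W_0$ be the restriction of $HWH$ to $\mathbf 1^\perp$. Its law is orthogonally invariant, and its spectral distribution converges to the semicircle law on $[-2,2]$ (Bai and Yin, 1988). For $y>2$, put $\gamma(y)=(y-\sqrt{y^2-4})/2$ and $\gamma_2(y)=-d\gamma/dy$. For unit vectors $u,v\in\mathbf 1^\perp$ independent of $W_0$, it follows that
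$$
u'(y\pm W_0)^{-1}v=\gamma(y)\,u'v+o_P(1),\qquad u'(y\pm W_0)^{-2}v=\gamma_2(y)\,u'v+o_P(1).\tag{14}
$$
As $y\downarrow2$, we have $\gamma(y)\to1$ and $\gamma_2(y)\to\infty$.

*The first direction.* Here $\alpha=1-(\bar r+2)\eta$. The largest eigenvalue of $A=\sqrt\alpha\,HZZ'H/m$ tends to $\sqrt\alpha\|S\|>1$. Choose $y>2$ with $\sqrt\alpha\|S\|\gamma(y)>1$. By (14), the matrix $(y-W_0)^{-1/2}A(y-W_0)^{-1/2}$ has norm greater than one w.h.p. Thus $A+W_0$ has an eigenvalue above $y$.

By Lemma 5, a leading unit eigenvector $v$ of $\hat Y$ satisfies $v'Av\ge y-2-o_P(1)$. The initial $R_B$ is therefore bounded away from zero w.h.p.

*The later directions.* On a fresh block, $u_i=t'(R_Bz_i+\xi_i)+o_P(1)$. Here the $\xi_i$ are independent $N(0,\Gamma_B)$ vectors, and the error is common to all $i$. By Lemma 5 and Chebyshev's inequality, the two rows appended to $R_B$ are the real and imaginary parts of
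$$
\eta\,e^{-t'\Gamma_Bt/2}\,\mathbb E_z\big[z'e^{\mathrm it'R_Bz}\big]+o_P(1).\tag{15}
$$

The triples $(R_B,\Gamma_B,t)$ from all stages are jointly tight. In any subsequential limit in law, the first $R_B$ is nonzero, (15) holds without error, and each $t$ is independent of the current $R_B$.

Suppose that the current row space $V$ is proper. By Lemma 1, the analytic function $t\mapsto\mathbb E[P_\perp z\,e^{\mathrm it'R_Bz}]$ is not identically zero, so it is nonzero almost everywhere. The rank therefore increases almost surely. Assumption III makes $S$ nonsingular, so $r\le\bar r$. Hence the final matrix has rank $r$ almost surely in every such limit.

It follows that the least singular value of the final $R_B$ is bounded away from zero in probability. If $\nu\notin M$, every matrix in $\mathcal R_M$ has rank less than $r$. By Lemma 4, $D(M)$ is then bounded away from zero in probability, whereas $D(M_0)=O_P(n^{-1/2})$. Consistency follows as in the proof of Theorem 1b.

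*Computation.* The projections have fixed dimension $2\bar r+1$. After they are centred, the parameters of their true law are $O_P(1)$. Restrict the infimum in $D(M)$ to weights, means and loadings on a grid of mesh $1/n$ in $[-\log n,\log n]$. This cannot lower any $D(M)$, and it preserves $D(M_0)=o_P(n^{-1/3})$.

Finally, replace the integral in $d$ by an average over $n$ Gaussian draws. By Hoeffding's inequality, the error is $O_P(\sqrt{\log n/n})$ uniformly on the grid. The resulting procedure is consistent and runs in polynomial time. ∎

## Appendix E: Proof of Theorem 3

A loading matrix with $q$ columns has $pq-q(q-1)/2$ free parameters. Hence
$$
\rho(M)-\rho(M^\flat)=G-1+\tfrac12k(k-1)-\tfrac12G^\tau q(q-1)>0.
$$

By rescaling, assume that $\Psi=I$. Use all $n$ rows, and work on $\mathbf 1^\perp$. The expansion in Lemma 5, with $T=I$, gives
$$
HXX'H=pI+\sqrt{np}\,Y^*,\qquad Y^*=A+W_0+o_P(1),\qquad A=HZZ'H/n.
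$$
Let $y_1\ge y_2\ge\cdots$ be the eigenvalues of $Y^*$, and let $\Pi$ be its spectral projector for $(-\infty,1]$. By the semicircle law, w.h.p. $y_k\ge3/2$ and $\operatorname{rank}\Pi\ge3n/4$.

Let $\mathcal V$ be the set of centred, normalized indicators of nonempty proper subsets of the sample. We first show that every vector in $\mathcal V$ has a substantial part in the range of $\Pi$.

*Step 1: the signal space.* Let $\mathcal S$ be the range of $A$. Fix $y>2$ with $\gamma_2(y)\ge(2+\|S\|)^2$. Write a unit vector $u\in\mathcal S$ as $\{I+\gamma(y)A\}u_0$, with $u_0\in\mathcal S$. Then $1\ge|u_0|\ge1/(2+\|S\|)$ w.h.p. Put $w=(y+W_0)^{-1}u_0$. Since $\dim\mathcal S\le r$, (14) gives, uniformly in $u$,
$$
(y+Y^*)w=u+o_P(1),\qquad |w|\ge1-o_P(1).
$$
On the other hand, all eigenvalues of $Y^*$ are at least $-2-o_P(1)$. Therefore
$$
|w|\le\frac{|\Pi u|}{y-2}+\frac13+o_P(1).
$$
Thus, w.h.p., $|\Pi u|\ge c_1|u|$ throughout $\mathcal S$, with $c_1=(y-2)/2$.

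*Step 2: the indicators.* Put $\mathcal T=\mathbf 1^\perp\cap\mathcal S^\perp$, and write $v\in\mathcal V$ as $u+v_\perp$ with $u\in\mathcal S$ and $v_\perp\in\mathcal T$. Given $Z$, the law of $Y^*$ is invariant under orthogonal maps of $\mathcal T$. Hence $\mathcal K=\mathcal T\cap\operatorname{range}\Pi$ is uniformly distributed given its dimension, which is at least $n/2$ w.h.p.

Given such a dimension, the lower tail of the beta distribution yields, for small $\epsilon$,
$$
\mathbb P\big(|P_{\mathcal K}v_\perp|<\epsilon|v_\perp|\big)\le(2e\epsilon^2)^{n/4}.
$$
Since $\mathcal V$ has at most $2^n$ elements, there is $c_2>0$ such that, w.h.p., $|\Pi v|\ge|P_{\mathcal K}v_\perp|\ge c_2|v_\perp|$ for all $v\in\mathcal V$. Step 1 also gives $|\Pi v|\ge c_1|u|-|v_\perp|$. Together these imply that $\min_{v\in\mathcal V}|\Pi v|^2\ge c_3$ w.h.p., for some $c_3>0$.

*Step 3: residual sums of squares.* Let $P$ be a rank-$k$ projector on $\mathbf 1^\perp$ whose range meets $\mathcal V$. In the eigenbasis of $Y^*$, its diagonal entries $P_{ll}$ lie in $[0,1]$ and sum to $k$. Hence, w.h.p. for all such $P$,
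$$
\sum_{l\le k}y_l-\operatorname{tr}(Y^*P)\ge\sum_{l>k}(y_k-y_l)P_{ll}\ge\tfrac12\operatorname{tr}(\Pi P)\ge\tfrac12c_3.
$$
Put $\mathrm{RSS}=\sum_{l>k}(p+\sqrt{np}\,y_l)=np\{1+o_P(1)\}$. Then
$$
\|(I-P)HX\|_F^2\ge\mathrm{RSS}+\tfrac12c_3\sqrt{np}.\tag{16}
$$

*Step 4: the likelihoods.* A density from $M$ with noise variance $\psi$ is at most $(2\pi\psi)^{-p/2}\exp\{-\delta_i^2/(2\psi)\}$ at $x_i$. Here $\delta_i$ is the distance from $x_i$ to the nearest affine space $\mu_g+\operatorname{range}\Lambda_g$.

Assign each observation to its nearest space. The columns of the matrix of nearest points lie in the span of the $G$ class indicators and $k-G+1$ further vectors. After centring, this span has dimension at most $k$. It can be enlarged to a $k$-dimensional space that meets $\mathcal V$; if only one class is occupied, there is room for this because $G\ge2$. Thus $\sum_i\delta_i^2$ is at least the right side of (16). Optimizing over $\psi$ gives
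$$
-2\ell(M)\ge np\log\frac{2\pi e\,(\mathrm{RSS}+c_3\sqrt{np}/2)}{np}.
$$

In $M^\flat$, take the sample mean, $\psi=\mathrm{RSS}/(np)$, and loadings that reproduce the $k$ leading eigenpairs of the sample covariance. Those eigenvalues are $\{1+o_P(1)\}p/n$, so they exceed $\psi$ w.h.p. This choice gives
$$
-2\ell(M^\flat)\le np\log\frac{2\pi e\,\mathrm{RSS}}{np}+O_P\{n\log(p/n)\}.
$$
Since $n\log(p/n)=o(\sqrt{np})$, subtraction yields
$$
\ell(M^\flat)-\ell(M)\ge\{c_3/4-o_P(1)\}\sqrt{np}.\qquad∎
$$
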